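\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\DeclareMathOperator{\dv}{div}

\title[Identifiability with initial and boundary conditions]{A multiplicity estimate and the decision problem for identifiability of PDE models in one space variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

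\begin{abstract}
The parameters of a PDE model are usually estimated from an experiment with specific initial and boundary conditions. For such experiments, the general algebraic tests of identifiability are only sufficient. We prove a multiplicity estimate for polynomial evolution equations in one space variable: along a formal solution, a differential polynomial either vanishes identically or has a zero of at most singly exponential order at $t=0$, whatever the initial data. We deduce a complete, exponential-time identifiability test for semilinear reaction--advection--diffusion models on the line whose initial profiles are defined by polynomial ODEs and are bounded and analytic in a strip. On a bounded interval, we show that identifiability is undecidable, even for linear reaction--diffusion systems with Dirichlet and Neumann conditions.
\end{abstract}

\maketitle

\section{Introduction}

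A parameter of a model is identifiable if the outputs determine its value. For ordinary differential equations (ODEs), this property can be tested by comparing Taylor coefficients of the outputs~\cite{Pohjanpalo,HOPY}. The test is complete even for special initial conditions, because a polynomial cannot vanish to very high order along a trajectory of a polynomial vector field without vanishing identically. Explicit bounds of this kind, called \emph{multiplicity estimates}, are due to Nesterenko~\cite{Nesterenko}, Gabrielov~\cite{Gabrielov} and Binyamini~\cite{Binyamini}; see also~\cite{BS}.

Byrne, Harrington, Ovchinnikov, Pogudin, Rahkooy and Soto~\cite{Byrne} developed an algebraic theory of identifiability for partial differential equation (PDE) models
\begin{equation}\label{eq:general}
\begin{cases}
\partial_t\bv=\bff(\bk,\bv,\partial_x\bv,\ldots,\partial_x^h\bv),\\
\by=\bg(\bk,\bv,\partial_x\bv,\ldots,\partial_x^h\bv),
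\end{cases}
\end{equation}
with states $\bv$, outputs $\by$ and parameters $\bk$. Their algorithm for generic solutions is complete. For solutions with given initial and boundary conditions (\emph{strong identifiability}), they obtain a sufficient condition, one step of which is not algorithmic. They leave open both a complete test and the treatment of parameters that occur in these conditions. The influence of the initial data has also been studied for particular linear systems~\cite{Browning,Ceccarelli} and for fully observed parabolic equations~\cite{Salmaniw}. In~\cite{Ceccarelli}, the time derivatives of the output at $t=0$ are compared, and a linear input-output equation shows how many are needed. For nonlinear PDEs, identity tests based on Hilbert's basis theorem are known for restricted classes of systems~\cite{Boreale,Clemente}, while the existence of power series solutions is undecidable in general~\cite{DL}.

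Our main result is a multiplicity estimate for polynomial systems of the form~\eqref{eq:general}. We know of no earlier explicit estimate for such systems with arbitrary initial data. We prove the following, always in one space variable.
\begin{itemize}[leftmargin=.25in]
\item For $n$ states, order $h$ and degree $d$, a nonzero output of a formal solution vanishes at $t=0$ to order less than $(2^\ell d)^{5\ell^2}$, where $\ell=O(n^2h)$ (Theorem~\ref{thm:mult}). The bound depends neither on the coefficients nor on the initial data. Exponential growth in $n$ is unavoidable.
\item Consider a semilinear reaction--advection--diffusion model on the line, with initial profiles that are defined by polynomial ODEs and are bounded and analytic in a strip. The pairs of indistinguishable parameter values are given by explicit polynomial equations (Theorem~\ref{thm:ivp}), and strong identifiability is decidable in exponential time (Proposition~\ref{prop:alg}). The profiles may contain unknown parameters. The result concerns the actual solutions, although their Taylor series in $t$ may diverge.
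\item With invertible diffusion, unknown initial data and polynomial conditions at one boundary, strong identifiability over $\CC$ is decidable for local holomorphic solutions (Corollary~\ref{cor:boundary}).
\item With conditions at both ends of an interval, strong identifiability of real parameters is undecidable, already for linear reaction--diffusion systems. For transport systems with nonlinear boundary conditions, it is undecidable with a single parameter (Theorem~\ref{thm:undec}).
\end{itemize}

The ODE estimates cannot be applied to~\eqref{eq:general}, since each time derivative brings in new space derivatives. We work instead in a fixed jet space of dimension $\ell$. An output that vanishes to high order forces the solution to be $t$-adically close to a well-behaved point of a variety of controlled degree. We show that this variety determines an invariant system of ODEs in $x$. We then move the solution onto that system without changing its initial value. The descent through varieties of decreasing dimension follows Nesterenko, and the control of degrees by deformation is inspired by Gabrielov and Binyamini. The last step is a form of the differential Hensel lemma of~\cite{Scanlon} and~\cite[Section~7.6]{ADH}.

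Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:results} contains the theorems and their proofs. The algorithm is given in Section~\ref{sec:alg}. In Section~\ref{sec:ex}, we settle the single-output Lotka--Volterra example of~\cite{Byrne} for fronts of unequal steepness, and we describe all indistinguishable parameters of a bistable front.

\section{Differential algebra and models}\label{sec:prelim}

\begin{definition}[Differential polynomials and formal solutions]
Let $\CC\{\bv\}$ be the polynomial ring in the variables $\partial^jv_i$, $1\leqslant i\leqslant n$, $j\geqslant0$, with the derivation $\partial=\partial_x$. The \emph{order} of a polynomial is the largest $j$ that occurs in it, and its \emph{degree} is its total degree. For $\bff\in\CC\{\bv\}^n$, let $\xi$ be the $\CC$-linear derivation with $\xi(\partial^jv_i)=\partial^jf_i$. It commutes with $\partial$.

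Let $(K,\partial)$ be a differential field whose constants contain $\CC$, and let $\partial$ act on $K[[t]]$ coefficientwise. For each $\bv_0\in K^n$, there is a unique $\bv\in K[[t]]^n$ with $\partial_t\bv=\bff(\bv)$ and $\bv|_{t=0}=\bv_0$. We call it the \emph{formal solution}. For every $G\in\CC\{\bv\}$,
\begin{equation}\label{eq:taylor}
G(\bv)=\sum_{j\geqslant0}(\xi^jG)(\bv_0)\,\frac{t^j}{j!}.
\end{equation}
\end{definition}

\begin{definition}[Strong identifiability, after~\cite{Byrne}]
Fix a model, a parameter domain $\Omega$ and a class of solutions. Values $\bk,\bk'\in\Omega$ are \emph{indistinguishable} if they have solutions in this class with equal outputs. A polynomial $H(\bk)$ is \emph{strongly identifiable} if $H(\bk)=H(\bk')$ for all indistinguishable $\bk,\bk'$. It is \emph{identifiable almost everywhere} if this holds whenever $\bk$ lies outside a fixed set of Lebesgue measure zero.
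\end{definition}

\begin{definition}[Models with prescribed profiles]\label{def:model}
A \emph{model with prescribed profiles} is a system on $x\in\RR$, $t\geqslant0$ of the form
\begin{gather}
\partial_t\bv=D(\bk)\,\partial_x^2\bv+\bff(\bk,\bv,\partial_x\bv),\qquad \by=\bg(\bk,\bv,\partial_x\bv),\label{eq:rad}\\
\bv(x,0)=\varphi(\bk,\zeta(x)),\qquad \partial_x\zeta=P(\bk,\zeta),\qquad \zeta(0)=\zeta_0(\bk).\label{eq:profile}
\end{gather}
Here $\bv$ has $n$ components and $\zeta$ has $m\geqslant1$ components. The entries of $D,\bff,\bg,\varphi,P,\zeta_0$ are polynomials over $\QQ$ of degree at most $d$, where $d\geqslant2$. The domain $\Omega$ is a real semialgebraic set defined over $\QQ$. We assume that, for every $\bk\in\Omega$, the matrix $D(\bk)$ is diagonal with nonnegative entries, and the germ $\bv(x,0)$ at $x=0$ extends to a bounded holomorphic function on some strip $|\operatorname{Im}x|<\rho$.

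A solution on $\RR\times[0,T)$ is \emph{regular} if, for each $T'<T$, the map $t\mapsto\bv(\cdot,t)$ is of class $C^1$ from $[0,T']$ to the bounded holomorphic functions on some strip. Regular solutions form the solution class of the model.
\end{definition}

\begin{remark}
Constants, logistic fronts, Gaussians and trigonometric polynomials are admissible profiles, with unknown amplitudes and length scales if desired. A denominator in $\bk$ is removed by adding a parameter. A denominator $Q(\bk,\bv)$ that stays away from zero is removed by adding the states $\partial_x\bv$ and $1/Q$.

If $\bff$ does not involve $\partial_x\bv$, then every bounded classical solution is regular. Indeed, for small complex $s$, the solution with data $\bv(x+s,0)$ exists on $[0,T']$ and is holomorphic in $s$, by the implicit function theorem for Duhamel's equation. For real $s$, it equals $\bv(x+s,t)$. This argument is Angenent's~\cite{Angenent}.
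\end{remark}

\section{Results}\label{sec:results}

\subsection{The multiplicity estimate}

For positive integers $n,h,d$, we put
\[
r=(n+2)h,\qquad \ell=n(r+1),\qquad \Delta=(2^\ell d)^\ell,\qquad N(n,h,d)=\Delta^{5\ell}.
\]

\begin{theorem}\label{thm:mult}
Let $f_1,\ldots,f_n,G\in\CC\{\bv\}$ have order at most $h$ and degree at most $d$. Let $\bv\in K[[t]]^n$ be any formal solution of $\partial_t\bv=\bff(\bv)$. If $G(\bv)\equiv0\pmod{t^{N(n,h,d)}}$, then $G(\bv)=0$.
\end{theorem}

\begin{remark}
The ODE system $\partial_tv_1=1$, $\partial_tv_{i+1}=v_i^d$ with zero data and $G=v_n$ shows that any such bound exceeds $d^{n-1}$.

For fixed $\bff$ and $G$, the existence of some bound follows from the Ritt--Raudenbush basis theorem. The usual stopping rule does not find it. The differential ideals $[G,\ldots,\xi^jG]$ may increase forever, as they do for $G=v_1v_2$ and $\bff=(\partial v_1,0)$. Their radicals may stall and then increase again, as they do for $G=v^3$ and $f=1$.
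\end{remark}

We prepare the proof with three lemmas. For an irreducible variety $X\subset\CC^\ell$ of dimension $e$, let $\widetilde X$ be its normalization and $\CC[\widetilde X]$ the coordinate ring of $\widetilde X$. A \emph{test form} on $X$ is an $e$-form $\omega$ on $\CC^\ell$ whose coefficients are polynomials of degree at most $d$ and whose restriction to $X$ is nonzero. It is regular on the smooth locus of $\widetilde X$, so it has an effective divisor $\dv\omega$ on $\widetilde X$. We define \emph{admissible} varieties recursively. The space $\CC^\ell$ is admissible. If $X$ is admissible and $\omega$ is a test form on $X$, then the image in $X$ of every component of $\dv\omega$ is admissible.

Repeated use of B\'ezout's theorem would bound their degrees only doubly exponentially. The following lemma does better.

\begin{lemma}\label{lem:degree}
Every admissible variety has degree at most $\Delta$.
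\end{lemma}

\begin{proof}
Let $\mathcal Y_j$ consist of the sets $Y=\{F_1=\cdots=F_j=0\}\subset\CC^\ell$ such that $\deg F_i\leqslant2^{i-1}d$ and $dF_1\wedge\cdots\wedge dF_j$ vanishes nowhere on $Y$. Their projective closures have degree at most $\Delta$. Let $\mathcal C_j$ be the set of limits of these closures in the Chow variety, with its Euclidean topology. It is compact. Recall that the supports of converging cycles converge in the Hausdorff metric. It suffices to show that every admissible variety of codimension $j$ lies in the support of a cycle from $\mathcal C_j$. This is clear for $j=0$.

Suppose that $X$, of dimension $e=\ell-j\geqslant1$, is a component of the limit of a sequence $Y_\mu\in\mathcal Y_j$. Let $W$ be the affine part of the support of this limit, and let $\omega$ be a test form on $X$. We assume first that $\omega$ is nonzero on every component of $W$. Using the equations of $Y_\mu$, define $T_\mu$ by
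\[
\omega\wedge dF_1\wedge\cdots\wedge dF_j=T_\mu\,dz_1\wedge\cdots\wedge dz_\ell .
\]
Then $\deg T_\mu\leqslant2^jd$, and $T_\mu$ vanishes on $Y_\mu$ exactly where $\omega|_{Y_\mu}$ does. Let $S_\mu$ be the set of zeros of $T_\mu$ on those components of $Y_\mu$ on which $T_\mu\not\equiv0$. We claim that, along a subsequence, a general point $a$ of the image of each component of $\dv\omega$ is a limit of points of $S_\mu$.

Choose a generic linear map $\pi=(\pi_1,\pi')\colon\CC^\ell\to\CC\times\CC^{e-1}$. The critical loci of $\pi|_{Y_\mu}$ have dimension at most $e-1$ and bounded degree, so we may assume that they converge. Let $\Sigma\subset W$ be the union of their limit, the singular locus of $W$, the critical locus of $\pi|_W$ and the zeros of $\omega|_W$. Then $\dim\Sigma\leqslant e-1$. Near a point of $W\setminus\Sigma$, the map $\pi|_{Y_\mu}$ is a proper local isomorphism onto a ball for large $\mu$. So there $Y_\mu$ is a nonempty union of graphs, which converge to $W$ together with their derivatives.

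Since $a$ is general, $\pi'(a)$ is a general point of $\CC^{e-1}$. Hence the fibre of $\pi'$ through $a$ meets $\Sigma$ in a finite set, and its preimage in the normalization of $W$ is a smooth curve, along which the normalization is smooth and $\pi'$ is a submersion. The $1$-form $\omega/d\pi'$ is holomorphic on this curve. Thus it has some order $o\geqslant0$ on each branch through $a$, and $o\geqslant1$ on at least one branch.

Intersect $Y_\mu$ with a fibre of $\pi'$ over a regular value that tends to $\pi'(a)$, and with a small box around $a$ lying over the disc $|\pi_1-\pi_1(a)|\leqslant\varepsilon$. We obtain a compact bordered Riemann surface $C_\mu$ carrying the holomorphic form $\omega/d\pi'$. For large $\mu$, each boundary circle of $C_\mu$ is $C^1$-close to a $u$-fold cover, $u\geqslant1$, of the boundary of one of the branches, and every branch occurs. The value of the form on the tangent vector of this circle has winding number $u(o+1)$. The Euler characteristic $\chi(C_\mu)$ is at most the number of circles. By the Poincar\'e--Hopf theorem, the number of zeros of the form on $C_\mu$ is
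\[
\sum_{\text{circles}}u(o+1)-\chi(C_\mu)\ \geqslant\ \sum_{\text{circles}}\bigl(u(o+1)-1\bigr)\ \geqslant\ 1 .
\]
These zeros are isolated in $C_\mu$, so they belong to $S_\mu$. The claim follows.

Nonconstant holomorphic functions are open. So there is a small regular value $\eta_\mu$ of $T_\mu|_{Y_\mu}$ such that $Y_\mu\cap\{T_\mu=\eta_\mu\}$ passes within $1/\mu$ of every point of $S_\mu$ of norm at most $\mu$. These sets belong to $\mathcal Y_{j+1}$. A limit of them is a cycle in $\mathcal C_{j+1}$ whose support contains the image of $\dv\omega$.

For an arbitrary test form $\omega$, apply this to $\omega+\epsilon\omega'$, where $\omega'$ is a generic constant form and $\epsilon\ne0$ is small. By Hurwitz's theorem, general points of $\dv\omega$ are limits of points of $\dv(\omega+\epsilon\omega')$. We let $\epsilon\to0$ and use the compactness of $\mathcal C_{j+1}$.
\end{proof}

To prove Theorem~\ref{thm:mult}, we may enlarge $K$. We assume that it is differentially closed and has uncountable transcendence degree over $\CC$. Let $\KK$ be the field of Puiseux series in $t$ over $K$, which is algebraically closed. Let $\nu$ be its valuation, with $\nu(t)=1$; for a vector, we take the minimum over its entries. Then
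\begin{equation}\label{eq:val}
\nu(\partial a)\geqslant\nu(a),\qquad \nu(\partial_ta)\geqslant\nu(a)-1 .
\end{equation}
A point $q\in X(\KK)$ is \emph{generic} if evaluation at $q$ embeds $\CC(X)$ into $\KK$. If also $\nu(q)\geqslant0$, then $\nu(F(q))\geqslant0$ for all $F\in\CC[\widetilde X]$, by integrality. Any point of $\KK^\ell$ can be made generic in $\CC^\ell$ by an arbitrarily small change: add a high power of $t$ times new transcendental elements of $K$.

\begin{lemma}\label{lem:descent}
Let $G\neq0$ be a polynomial on $\CC^\ell$ of degree at most $d$. Let $p\in\KK^\ell$ satisfy $\nu(p)\geqslant0$ and $\nu(G(p))\geqslant\Delta^{5\ell}$. Then there are an irreducible variety $X\subset\{G=0\}$, a generic point $q\in X(\KK)$ and an integer $b\geqslant1$ such that $\nu(p-q)\geqslant\Delta b$ and
\begin{itemize}[leftmargin=.35in]
\item[$(*)$] for every test form $\omega$ on $X$, there is $F\in\CC[\widetilde X]$ with $\dv F\geqslant\dv\omega$ and $\nu(F(q))<b$.
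\end{itemize}
\end{lemma}

\begin{proof}
Put $b_e=\Delta^{5e}$. Suppose that $X$ is admissible of dimension $e$, that $q$ is a generic point of $X$ with $\nu(p-q)\geqslant\Delta b_e$, and that $(*)$ fails for $b=b_e$ and some $\omega$. We will find an admissible $Z\subset X$ of dimension $e-1$ with a generic point $q'$ such that $\nu(p-q')\geqslant\Delta b_{e-1}$.

Write $\dv\omega=\sum m_j\widetilde Z_j$, and let $Z_j$ be the image of $\widetilde Z_j$. We first bound $\sum m_j$. In generic linear coordinates, each $z_a$ with $a>e$ is a primitive integral element over $\CC[z_1,\ldots,z_e]$. Its minimal polynomial $\Phi_a$ has degree at most $\Delta$ by Lemma~\ref{lem:degree}. Let $T$ be the coefficient of $\omega\wedge d\Phi_{e+1}\wedge\cdots\wedge d\Phi_\ell$. On $X$, we have
\[
\omega\prod_{a>e}\frac{\partial\Phi_a}{\partial z_a}=T\,dz_1\wedge\cdots\wedge dz_e .
\]
The divisor of $dz_1\wedge\cdots\wedge dz_e$ is the different, which divides each $\partial\Phi_a/\partial z_a$. Hence $\dv\omega\leqslant\dv T$, and B\'ezout's theorem gives $\sum m_j\leqslant\Delta(d+\ell\Delta)\leqslant\Delta^3$.

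For some $Z=Z_j$, every polynomial $F_j$ vanishing on $Z_j$ satisfies $\nu(F_j(q))\geqslant b_e/\Delta^3$. Otherwise, a product $\prod F_j^{m_j}$ would satisfy $(*)$ for $\omega$. The same inequalities hold at a generic point $q^*$ of $\CC^\ell$ with $\nu(q-q^*)\geqslant b_e$. Let $\pi\colon Z\to\CC^{e-1}$ be a finite linear projection. The points $q_i\in Z(\KK)$ above $\pi(q^*)$ are generic, and there are at most $\Delta$ of them. Choose a linear form $\lambda$ over $\CC$ with $\nu(\lambda(q^*-q_i))=\nu(q^*-q_i)$ for all $i$. The characteristic polynomial of $\lambda$ with respect to $\pi$ is a polynomial that vanishes on $Z$, and its value at $q^*$ is $\prod_i\lambda(q^*-q_i)$. So some $q'=q_i$ satisfies $\nu(q^*-q')\geqslant b_e/\Delta^4=\Delta b_{e-1}$, as required.

Now start with $X=\CC^\ell$ and a generic $q$ with $\nu(p-q)\geqslant\Delta b_\ell$. Condition $(*)$ fails for $G\,dz_1\wedge\cdots\wedge dz_\ell$, and we use this form in the first step. It leads to a component of $\{G=0\}$. The descent stops at the latest in dimension $0$, where $(*)$ holds with $F=1$.
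\end{proof}

We order the pairs $a=(i,j)$, which index the derivatives $\partial^jv_i$, first by $j$ and then by $i$. We write $|a|=j$ and $a^+=(i,j+1)$.

\begin{lemma}\label{lem:linear}
Let $\tau$ be a root of $t$, let $O=K[[\tau]]$, and let $b\geqslant1$ be an integer. For $i$ in a subset $\mathcal I\subset\{1,\ldots,n\}$, let $L_i(\bw)$ be a linear differential form in $\bw=(w_1,\ldots,w_n)$ over $O$ with highest term $t^b\partial^{o_i}w_i$. Then, for each $\mathbf a\in O^{\mathcal I}$, there is $\bw\in O^n$ with $L(\bw)\equiv t^{nb}\mathbf a\pmod{\tau t^{nb}}$.
\end{lemma}

\begin{proof}
Write $t^{nb}=\tau^\kappa$. The congruence is a finite system of linear ODEs over $K$ for the coefficients of $\bw$. Such a system can be brought to echelon form over the Euclidean ring $K[\partial]$, and every nontrivial scalar linear ODE has a solution in $K$. So the system is solvable if every $K[\partial]$-linear relation among its left-hand sides also holds among its right-hand sides.

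Consider such a relation, with multiplier $\lambda_j\in K[\partial]^{\mathcal I}$ for the equations at $\tau^j$. Then $\lambda=\sum_{j=0}^\kappa\lambda_{\kappa-j}\tau^j$ satisfies $\lambda L\equiv0\pmod{\tau^{\kappa+1}}$. Only the equations at $\tau^\kappa$ have nonzero right-hand sides, so it suffices to show that $\lambda_\kappa=0$.

Suppose not, and let $u$ be the order of $\lambda$. For $J\geqslant1$, take the square matrix of the coefficients of the variables $\partial^{o_i+j}w_i$ in the forms $\partial^jL_i$, where $i\in\mathcal I$ and $0\leqslant j<J+u$. It is triangular with diagonal entries $t^b$, so its determinant divides $\tau^{\kappa(J+u)}$. The coefficient vectors of $\lambda,\partial\lambda,\ldots,\partial^{J-1}\lambda$ are linearly independent modulo $\tau$, and they annihilate this matrix modulo $\tau^{\kappa+1}$. Hence $\tau^{(\kappa+1)J}$ divides the determinant. This is impossible for $J>\kappa u$.
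\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
We may assume that $G\ne0$. Regard the derivatives $z_a=\partial^jv_i$ with $|a|\leqslant r$ as coordinates on $\CC^\ell$. Let $p\in K[[t]]^\ell$ be the vector of their values on the formal solution. Take $X,q,b$ from Lemma~\ref{lem:descent}. As $\Delta\geqslant2n+5$, we have
\begin{equation}\label{eq:close}
\nu(p-q)\geqslant(2n+5)b .
\end{equation}
We identify $\CC(X)$ with the subfield $\CC(q)$ of $\KK$.

\smallskip\noindent\emph{Step 1. Bounds for derivatives on $X$.}
Call an index $c$ \emph{free} if $q_c$ is transcendental over $\CC(q_a: a<c)$. Let $I$ be the set of free indices, and let $dz_I=\bigwedge_{c\in I}dz_c$. Let $D_c=\partial/\partial q_c$, $c\in I$, be the corresponding derivations of $\CC(X)$. Then $D_cq_a=0$ for $c>a$.

Take $F$ from $(*)$ for $\omega=dz_I$. For $\phi\in\CC[\widetilde X]$, the function
\[
FD_c\phi=\pm F\,(d\phi\wedge dz_{I\setminus\{c\}})/dz_I
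\]
has no poles on the normal variety $\widetilde X$, so it lies in $\CC[\widetilde X]$. By induction, $F^{2|\alpha|-1}D^\alpha\phi\in\CC[\widetilde X]$ for every multi-index $\alpha\ne0$. Therefore
\begin{equation}\label{eq:cauchy}
\nu(D^\alpha\phi)\geqslant-(2|\alpha|-1)b .
\end{equation}

\smallskip\noindent\emph{Step 2. Both derivations are tangent to $X$.}
Let $a$ be a nonfree index. Let either $\theta=\partial$ and $|a|<r$, or $\theta=\xi$ and $|a|\leqslant r-h$. For $c\leqslant a$, the element $\theta z_c$ is a polynomial on $\CC^\ell$ of degree at most $d$. We claim that
\begin{equation}\label{eq:tangent}
\rho:=(\theta z_a)(q)-\sum_{c\in I,\ c<a}D_cq_a\cdot(\theta z_c)(q)=0 .
\end{equation}
Let $\hat\theta$ be the derivation $\partial$ or $\partial_t$ of $\KK$, respectively. Then $\hat\theta p_c=(\theta z_c)(p)$. By~\eqref{eq:val} and~\eqref{eq:close}, the difference $\hat\theta q_c-(\theta z_c)(q)$ has valuation at least $(2n+5)b-1$. The chain rule gives $\hat\theta q_a=\sum_cD_cq_a\cdot\hat\theta q_c$. Together with~\eqref{eq:cauchy}, this shows that $\nu(\rho)\geqslant b$.

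On the other hand, $D_cq_a\,dz_I$ is obtained from $dz_I$ by replacing $dz_c$ with $dz_a$. So, if $\rho\ne0$, then $\rho\,dz_I$ is the restriction of a test form. Take $F'$ from $(*)$ for this form. Then $F'/\rho\in\CC[\widetilde X]$, and hence $\nu(\rho)\leqslant\nu(F')<b$. This contradiction proves~\eqref{eq:tangent}.

For $\theta=\partial$, equation~\eqref{eq:tangent} shows that $a^+$ is nonfree whenever $a$ is nonfree and $|a|<r$. Thus there are $o_i\in\{0,\ldots,r,\infty\}$ such that $(i,j)$ is nonfree exactly when $j\geqslant o_i$. As in~\cite{Pierce}, we use a gap between these orders. One of the $n+1$ intervals $(s,s+h]$ with $s=h,2h,\ldots,(n+1)h$ contains no $o_i$. Fix such an $s$, and put $\mathcal I=\{i:o_i\leqslant s\}$.

\smallskip\noindent\emph{Step 3. An invariant system of ODEs in $x$.}
Choose a root $\tau$ of $t$ such that $q\in O^\ell$, where $O=K[[\tau]]$. Let $\bw$ be a vector of $n$ new differential variables, with derivatives $w_a$. Let $\mathcal T$ be the ring of power series over $K((\tau))$ that involve finitely many $w_a$ and whose coefficients tend to zero. Put $\gamma=(n+4)b$ and define
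\[
\sigma\colon\CC\{\bv\}\to\mathcal T,\qquad \sigma(A)=A(\bv+t^\gamma\bw).
\]
The derivation $\partial$ acts on $\mathcal T$ through both the coefficients and the variables. Let $\xi$ act $K((\tau))$-linearly, with $\xi(\partial^jw_i)=t^{-\gamma}\sigma(\partial^jf_i)$. These derivations commute with each other and with $\sigma$.

For $\phi$ in the ring generated by $\CC[\widetilde X]$ and its iterated $D$-derivatives, put
\[
\phi^\sharp=\sum_\alpha\frac{D^\alpha\phi}{\alpha!}\,(\sigma z_I-q_I)^\alpha .
\]
The entries of $\sigma z_I-q_I$ are divisible by $t^\gamma$, and $\gamma>2b$. So this Taylor series converges in $\mathcal T$ by~\eqref{eq:cauchy}. The map $\phi\mapsto\phi^\sharp$ is a homomorphism of $\CC$-algebras, and
\[
\theta(\phi^\sharp)=\sum_{c\in I}(D_c\phi)^\sharp\,\sigma(\theta z_c)\qquad\text{for }\theta\in\{\partial,\xi\}.
\]
For $\theta=\partial$, this uses $\partial(D^\alpha\phi)=\sum_cD_cD^\alpha\phi\cdot\partial q_c$, which cancels the terms containing $\partial q_c$.

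Let $E_a=\sigma z_a-q_a^\sharp$. It is zero for free $a$. If $A\in\CC\{\bv\}$ has order at most $j\leqslant r$, then $\sigma A\equiv A(q)^\sharp$ modulo the $E_a$ with $|a|\leqslant j$. Applying $\sharp$ to~\eqref{eq:tangent}, we obtain, for nonfree $a$,
\begin{align*}
\partial E_a&=E_{a^+}-\sum_{c\in I,\ c<a}(D_cq_a)^\sharp E_{c^+} &&\text{if }|a|<r,\\
\xi E_a&\in\bigl(E_{a'}:|a'|\leqslant|a|+h\bigr)&&\text{if }|a|\leqslant r-h .
\end{align*}
Let $\mathfrak J\subset\mathcal T$ be the ideal generated by the $E_{(i,o_i)}$, $i\in\mathcal I$, and all their $\partial$-derivatives. By the choice of $s$, a nonfree index of order at most $s+h$ is either $(i,o_i)$ with $i\in\mathcal I$, or $a^+$ with $a$ nonfree. Induction on the index, using the first formula, gives $E_a\in\mathfrak J$ whenever $|a|\leqslant s+h$. The second formula then gives $\xi E_{(i,o_i)}\in\mathfrak J$ for $i\in\mathcal I$, and so $\xi\mathfrak J\subset\mathfrak J$. Since $G(q)=0$, we also have $\sigma G\in\mathfrak J$. Thus
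\begin{equation}\label{eq:inJ}
\sigma(\xi^jG)\in\mathfrak J\qquad\text{for all }j\geqslant0 .
\end{equation}

\smallskip\noindent\emph{Step 4. An exact solution of these ODEs.}
For $i\in\mathcal I$ and $a=(i,o_i)$, write
\[
B_i:=t^{b-\gamma}E_a=L_i+R_i,\qquad L_i=t^b\Bigl(w_a-\sum_{c\in I,\ c<a}D_cq_a\cdot w_c\Bigr).
\]
By~\eqref{eq:cauchy}, $L_i$ has coefficients in $O$. The terms of $R_i$ with $|\alpha|\leqslant1$ have valuation at least $(2n+5)b-\gamma$, and those with $|\alpha|\geqslant2$ have valuation at least $\gamma-2b$. So all coefficients of $R_i$ are divisible by $t^{(n+1)b}$.

Suppose that $\bw\in O^n$ satisfies $B(\bw)\equiv0\pmod{\tau^jt^{nb}}$. This holds for $\bw=0$ and $j=0$. By Lemma~\ref{lem:linear}, there is $\bw'\in O^n$ with $L(\bw')\equiv-\tau^{-j}B(\bw)\pmod{\tau t^{nb}}$. Then $B(\bw+\tau^j\bw')\equiv0\pmod{\tau^{j+1}t^{nb}}$. These approximations converge to some $\bw\in O^n$ with $B(\bw)=0$.

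Evaluation at $\bw$ commutes with $\partial$, so it annihilates $\mathfrak J$. By~\eqref{eq:inJ}, we have $(\xi^jG)(\bv+t^\gamma\bw)=0$ for all $j$. Reduction modulo $\tau$ gives $(\xi^jG)(\bv_0)=0$ for all $j$. Hence $G(\bv)=0$ by~\eqref{eq:taylor}.
\end{proof}

\subsection{Identifiability with prescribed initial conditions}

Consider a model with prescribed profiles. Equations~\eqref{eq:rad} and~\eqref{eq:profile} express $\partial_t^j\by(x,0)$ as a vector of polynomials $Y_j(\bk,\zeta(x))$. They also express $\partial_x^i\partial_t^j\by(0,0)$ as a vector of polynomials $Y_{ij}(\bk)$. We put
\begin{equation}\label{eq:NN}
N_t=N(2n,2,d),\qquad N_x=N(2m,1,2d^2N_t).
\end{equation}

\begin{theorem}\label{thm:ivp}
For every $\bk\in\Omega$, a model as in Definition~\ref{def:model} has a unique maximal regular solution. For $\bk,\bk'\in\Omega$, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=.35in]
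\item the two outputs coincide for all $x\in\RR$, for as long as both solutions exist;
\item they coincide on some set $\{|x|<\varepsilon,\ 0\leqslant t<\varepsilon\}$;
\item $Y_{ij}(\bk)=Y_{ij}(\bk')$ for all $i<N_x$ and $j<N_t$.
\end{enumerate}
\end{theorem}

The formal solution may diverge, so we must exclude outputs that differ by a function flat at $t=0$. The next lemma does so by a standard route. It is related to Borel summability results for heat equations and nonlinear evolution equations~\cite{LMS,CT}. We include a proof for our class of data, using the multiplier bound of~\cite{BGOR} and a shrinking strip as in~\cite{Nishida}.

\begin{lemma}\label{lem:qa}
Let $D$ be diagonal with nonnegative entries, let $\bff$ be polynomial, and let $\bv_0$ be bounded and holomorphic on a strip. Then $\partial_t\bv=D\partial_x^2\bv+\bff(\bv,\partial_x\bv)$ has a unique maximal regular solution with data $\bv_0$. If $G\in\CC\{\bv\}$ and $(\xi^jG)(\bv_0)=0$ for all $j$, then $G$ vanishes on this solution.
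\end{lemma}

\begin{proof}
\emph{Complex time.} Let $\psi\in C_c^\infty(-1,1)$ satisfy $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$, and let $\Pi_j$ be the Fourier multiplier $\psi(\cdot-j)$. Write $\langle j\rangle=1+|j|$, and let $\|\cdot\|$ be the supremum norm on $\RR$. The $\Pi_j$ are uniformly bounded, and $\|\partial_x\Pi_ju\|\leqslant C\langle j\rangle\|\Pi_ju\|$. A function $u$ is bounded and holomorphic on some strip if and only if $\|\Pi_ju\|$ decays exponentially. Moreover,
\[
\|e^{sD\partial_x^2}\Pi_ju\|\leqslant C\|\Pi_ju\|\qquad\text{for }\operatorname{Re}s\geqslant0,\ |s|\leqslant1 .
\]
Indeed, the real part of $s$ contributes a contraction. For the imaginary part, expand the squared frequency as $j^2+2j\eta+\eta^2$ with $|\eta|\leqslant1$. The three terms contribute a unimodular constant, a translation and a multiplier with uniformly integrable kernel.

Choose $\rho>0$ with $\|\Pi_j\bv_0\|=O(e^{-3\rho|j|})$. For large $\lambda$, let $S=\{s:\operatorname{Re}s\geqslant0,\ |s|\leqslant\rho/\lambda\}$. For functions continuous on $S$ and holomorphic in its interior, put
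\[
\|u\|_i=\sum_j\langle j\rangle^i\sup_{s\in S}e^{(2\rho-\lambda|s|)\langle j\rangle}\|\Pi_ju(s)\|,\qquad i=0,1 .
\]
Since $\Pi_j(\Pi_au\cdot\Pi_{a'}u')=0$ for $|j-a-a'|>3$, we have $\|uu'\|_0\leqslant C\|u\|_0\|u'\|_0$. Integration along a ray gives
\[
\Bigl\|\int_0^se^{(s-s')D\partial_x^2}u(s')\,ds'\Bigr\|_1\leqslant\frac C\lambda\|u\|_0 .
\]
The constants do not depend on $\lambda$, and $\|e^{sD\partial_x^2}\bv_0\|_1$ is bounded independently of $\lambda$. So, for large $\lambda$, Duhamel's map is a contraction on a ball for $\|\cdot\|_1$. Its fixed point is a solution for $s\in S$ that is uniformly bounded on a fixed strip. The same estimates on $S\cap\RR$ show that any regular solution agrees with it for small $t$. This proves existence and uniqueness.

\emph{Growth of time derivatives.} We claim that, if $u$ is holomorphic and bounded on a strip, then
\begin{equation}\label{eq:gevrey}
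|(\xi^jG)(u)(x_0)|\leqslant CA^j(2j)!\qquad(x_0\in\RR),
\end{equation}
with constants that depend on $u$ only through its bound and the strip. After adding derivatives of $\bv$ as states, we may assume that $\bff$ is affine in $\partial_x\bv$ and that $G$ has order zero. Write $\ll$ for coefficientwise majorization. Let $\phi(X)=c_0\sum X^i/(i+1)^2$ be Lax's majorant, with $c_0>0$ so small that $\phi^2\ll\phi$. Note that $\phi\ll4\phi'$. For small $\rho_0>0$, put
\[
\Phi=\sum_j\frac{(At)^j}{j!}\,\phi^{(2j)}\Bigl(\frac{x-x_0}{\rho_0}\Bigr).
\]
From $\binom ji\leqslant\binom{2j}{2i}$, we get $\Phi^2\ll\Phi$, and hence $\Phi^i\partial_x\Phi\ll\partial_x\Phi$. Choose $M$ with $u\ll M\Phi|_{t=0}$. The relation $\bv\ll M\Phi$ implies $D\partial_x^2\bv+\bff\ll C_1\partial_x^2\Phi$, with $C_1$ independent of $A$. Also, $\partial_t\Phi=A\rho_0^2\partial_x^2\Phi$. If $MA\rho_0^2\geqslant C_1$, induction on the degree in $t$ shows that the formal solution with data $u$ is majorized by $M\Phi$. This gives~\eqref{eq:gevrey}.

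\emph{Vanishing.} Fix $x_0\in\RR$, and let $y(s)=G(\bv)(x_0,s)$. By~\eqref{eq:gevrey}, we have $|y^{(j)}|\leqslant CA^j(2j)!$ on $S$. All derivatives of $y$ vanish at $0$, so Taylor's formula gives $|y(s)|\leqslant C(4A|s|)^jj!$ for all $j$. Hence $|y(s)|\leqslant C'e^{-c/|s|}$ for some $c>0$. The function $y(1/s)$ is then holomorphic and $O(e^{-c|s|})$ on a closed half-plane, so it is zero~\cite[\S5.8]{Titchmarsh}. Thus $G(\bv)=0$ for small $t$ and all $x$. If the largest time interval on which this holds ended before the solution does, we could repeat the argument at its endpoint. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ivp}]
Existence and uniqueness follow from Lemma~\ref{lem:qa}, and (a)$\Rightarrow$(b)$\Rightarrow$(c) is clear. Assume (c). Take two copies of the model, with parameters $\bk$ and $\bk'$, and regard them as one system with $2n$ states. Let $G$ be a component of the difference of their outputs.

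Each monomial of $\xi^jG$ has degree at most $(j+1)d$ and contains at most $(j+1)d$ differentiations in total. So, for $j<N_t$, the polynomial $Y_j(\bk,\zeta)-Y_j(\bk',\zeta')$ has degree at most $2d^2N_t$ in $(\zeta,\zeta')$. By (c), it vanishes to order at least $N_x$ along the solution of the ODEs for $(\zeta,\zeta')$. We apply Theorem~\ref{thm:mult} to these ODEs, with $K=\CC$ and with $x$ in the role of time. It gives $(\xi^jG)(\bv_0)=0$ near $x=0$, and hence on a strip, for all $j<N_t$.

We now apply Theorem~\ref{thm:mult} to the PDE system, with $K$ the field of meromorphic functions on the strip. It gives $(\xi^jG)(\bv_0)=0$ for all $j$. Lemma~\ref{lem:qa} yields (a).
\end{proof}

\subsection{Identifiability with boundary conditions}

Exchanging $x$ and $t$ in Theorem~\ref{thm:mult} gives a complete prolongation method for parameters in the conditions at one boundary.

\begin{corollary}\label{cor:boundary}
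Consider~\eqref{eq:rad} with conditions $\mathbf B(\bk,\bv,\partial_x\bv)=0$ at $x=0$, where $\mathbf B$ is polynomial over $\QQ$, and with no initial conditions. Let $\Omega$ be a complex constructible set, defined over $\QQ$, on which $D(\bk)$ is invertible. Then strong identifiability is decidable for the class of germs of holomorphic solutions at $(0,0)$.
\end{corollary}

\begin{proof}
With $\mathbf u=\partial_x\bv$, the model becomes $\partial_x\bv=\mathbf u$, $\partial_x\mathbf u=D^{-1}(\partial_t\bv-\bff)$. By the Cauchy--Kovalevskaya theorem, its holomorphic germs correspond bijectively to the holomorphic traces $\bv(0,t),\mathbf u(0,t)$. Each $\partial_x^j\by(0,t)$ is a differential polynomial in these traces. By Theorem~\ref{thm:mult}, two outputs coincide if and only if these polynomials agree for $j<N(4n,1,d)$.

Add to these equations the boundary conditions for both copies, and the conditions $\partial_t\bk=\partial_t\bk'=0$, $\bk,\bk'\in\Omega$ and $H(\bk)\ne H(\bk')$. We obtain finitely many autonomous algebraic ODEs and inequations. They have a holomorphic solution on some disc if and only if they have a solution in some differential field~\cite{Seidenberg58}, and the latter is decidable~\cite{Seidenberg56}. By autonomy, the disc can be centred at $t=0$.
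\end{proof}

With two boundaries, no complete test exists for real parameters. Both reductions below use trigonometric functions to detect integers, an idea that goes back to Richardson~\cite{Richardson}.

\begin{theorem}\label{thm:undec}
There is no algorithm that decides whether a given real parameter is strongly identifiable, and none that decides whether it is identifiable almost everywhere. This holds for each of the following classes of models with rational coefficients on $0\leqslant x\leqslant2\pi$, with unrestricted real parameters:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=.35in]
\item linear reaction--diffusion systems with positive diagonal diffusion, Dirichlet and Neumann conditions, and coefficients, boundary values and outputs that are polynomial in the parameters; the initial data may be either unknown or prescribed as in~\eqref{eq:profile};
\item linear transport systems with constant coefficients, trigonometric polynomial initial data, polynomial boundary conditions and a single parameter, observed for all $t\geqslant0$.
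\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $Q$ be an integer polynomial in $\kappa=(\kappa_1,\ldots,\kappa_p)$. It is undecidable whether $Q$ has an integer zero~\cite{Matiyasevich}. Compute a positive polynomial $M(\kappa)$ that bounds $|\nabla Q|^2$ on the unit cube centred at $\kappa$. Put
\[
\Gamma_0=\tfrac12-Q^2-pM,\qquad \Gamma=\Gamma_0+M\sum_j\cos2\pi\kappa_j .
\]
At an integer zero of $Q$, we have $\Gamma=\frac12$. Conversely, suppose that $\Gamma(\kappa)>0$. Let $\kappa^*$ be a nearest integer point, at distance $\varepsilon$. Since $1-\cos2\pi s\geqslant8s^2$ for $|s|\leqslant\frac12$, we get $Q(\kappa^*)^2\leqslant2(Q(\kappa)^2+M\varepsilon^2)<1$. So $\Gamma$ takes a positive value if and only if $Q$ has an integer zero.

Consider the model with parameters $\lambda,\kappa_j,\beta_j$, $1\leqslant j\leqslant p$, given by
\begin{gather*}
\partial_tu_j=\partial_x^2u_j+\kappa_j^2u_j,\qquad \partial_tw_j=2(\partial_x^2w_j+\kappa_j^2w_j),\\
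u_j(0,t)=\lambda M(\kappa),\qquad \partial_xw_j(0,t)=0,\qquad u_j(2\pi,t)=w_j(2\pi,t)=\beta_j .
\end{gather*}
The outputs are $u_j-w_j$, $\kappa_j$ and $\lambda^3-\lambda\Gamma_0(\kappa)-\sum_j\beta_j$. The solution class consists of the bounded solutions that are smooth for $t>0$. The initial data are either arbitrary or equal to $u_j=w_j=\lambda M\cos\kappa_jx$ on $(0,2\pi)$. In both cases, solutions exist for all parameter values.

Two solutions with equal outputs have $\kappa'=\kappa$ and $u_j'-u_j=w_j'-w_j$. This common difference satisfies both PDEs, so it is stationary. The conditions at $x=0$ show that it equals $(\lambda'-\lambda)M\cos\kappa_jx$. Hence $\beta_j'-\beta_j=(\lambda'-\lambda)M\cos2\pi\kappa_j$, and the last output gives
\[
\lambda'^3-\Gamma(\kappa)\lambda'=\lambda^3-\Gamma(\kappa)\lambda .
\]
Conversely, these formulas turn any solution and any root $\lambda'$ of this equation into a second solution with the same outputs. If $\Gamma\leqslant0$ everywhere, then $\lambda'=\lambda$, and $\lambda$ is strongly identifiable. Otherwise, there is a root $\lambda'\ne\lambda$ on the nonempty open set $3\lambda^2<4\Gamma(\kappa)$.

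(b) It is undecidable whether a two-counter machine started with zero counters halts~\cite{Minsky}. An instruction either increments a counter, or tests a counter and decrements it if it is nonzero, or halts. We may assume that no instruction jumps to itself, and that the first one is an increment that is never revisited.

We use complex states, which can be split into real and imaginary parts. Take a state $E$, states $U_{q,i}$ for each instruction $q$, and states $Z_{q,i}$ for each test $q$, where $i\in\{0,1,2\}$. The equations are
\[
(\partial_t+\partial_x)E=0,\qquad(\partial_t+\partial_x)U_{q,i}=0,\qquad(\partial_t-\partial_x)Z_{q,i}=U_{q,i}.
\]
Initially, $E=e^{-2\mathrm ix}$, and $U_{q,i}=1-\cos x$ for the first instruction. All other initial data are zero. The boundary conditions are $E(0,t)=E(2\pi,t)$, $Z_{q,i}(2\pi,t)=0$ and
\[
U_{q',i}(0,t)=\sum_{\text{jumps }q\to q'}\mu_i\,U_{q,i}(2\pi,t).
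\]
If $q$ acts on counter $j\in\{1,2\}$, then $\mu_i$ is the value at $(0,t)$ of
\[
E^{\delta_{ij}},\qquad Z_{q,j},\qquad\text{or}\qquad(Z_{q,0}-Z_{q,j})\,\overline E^{\,\delta_{ij}},
\]
for an increment, the zero branch of a test, or its nonzero branch, respectively. For jumps to the halting instruction, $\mu_i$ is also multiplied by the parameter $k$. The output is $\operatorname{Re}U_{\mathrm{halt},0}$.

We have $E(0,t)=e^{2\mathrm it}$ and $U_{q,i}=a_{q,i}(t-x)$ for some functions $a_{q,i}$, which we extend by zero to $t<-2\pi$. Then $Z_{q,i}(0,t)=\frac12\int_{t-4\pi}^ta_{q,i}$. Let $(q,c_1,c_2)$ be the configuration of the machine after $s$ steps, and put $c_0=0$. We claim that, on $[2\pi(s-1),2\pi s]$,
\[
a_{q,i}(t)=A_s(1-\cos t)\,e^{2\mathrm ic_it},
\]
and that the functions for all other instructions vanish there. Here $A_s$ is a positive constant, multiplied by $k$ if $q$ is the halting instruction.

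The claim holds for $s=0$. Assume it up to $s$. Since no instruction jumps to itself, $a_{q,i}$ vanishes on the two adjacent intervals. So, if $q$ is a test, then throughout the next interval $Z_{q,i}(0,t)$ equals $\pi A_s$ if $c_i=0$, and $0$ otherwise. The boundary conditions now give the claim for $s+1$. This induction also constructs the unique global $C^1$ solution. If the machine halts, the output determines $k$. If it does not, the output is zero for every $k$.
\end{proof}

\begin{remark}
Several cases are not settled here. We do not treat prescribed initial data together with a single boundary, or more than one space variable. Theorem~\ref{thm:undec}(a) concerns global identifiability only. For nonlinear diffusion, Theorem~\ref{thm:mult} applies to the formal outputs, but we have not proved an analogue of Lemma~\ref{lem:qa}.
\end{remark}

\section{Algorithm}\label{sec:alg}

\begin{algo}[Deciding strong identifiability with prescribed profiles]\label{alg}\
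\begin{description}
\item[Input] A model satisfying the assumptions of Definition~\ref{def:model}, and $H\in\QQ[\bk]$.
\item[Output] Equations for the set $\mathcal E$ of indistinguishable pairs; whether $H$ is strongly identifiable; whether $H$ is identifiable almost everywhere.
\end{description}
\begin{enumerate}[label=\textbf{(Step~\arabic*)},leftmargin=*,align=left]
\item Compute $N_t$ and $N_x$ from~\eqref{eq:NN}.
\item Let $\partial_x$ act on $\QQ[\bk,\zeta]$ by $\partial_x\bk=0$ and $\partial_x\zeta=P$. Solve~\eqref{eq:rad} in $\QQ[\bk,\zeta][[t]]$ modulo $t^{N_t}$, with initial value $\varphi$, to obtain the $Y_j$.
\item Compute $Y_{ij}=(\partial_x^iY_j)(\bk,\zeta_0(\bk))$ for $i<N_x$ and $j<N_t$. Let $\mathcal E\subset\Omega^2$ be given by the equations $Y_{ij}(\bk)=Y_{ij}(\bk')$.
\item Let $\mathcal B=\{\bk:\exists\bk'\ (\bk,\bk')\in\mathcal E,\ H(\bk)\ne H(\bk')\}$. \textbf{Return} $\mathcal E$. Report that $H$ is strongly identifiable if and only if $\mathcal B$ is empty, and that it is identifiable almost everywhere if and only if $\mathcal B$ has empty interior.
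\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg} is correct. It runs in time $2^{L^{O(1)}}$, where $L$ is the length of the input, with degrees written in unary and $\Omega$ given by a quantifier-free formula.
\end{proposition}

\begin{proof}
Correctness follows from Theorem~\ref{thm:ivp}, since a semialgebraic set has measure zero exactly when its interior is empty. The numbers $N_t$ and $N_x$ are at most $2^{L^{O(1)}}$. The degrees and coefficient bit lengths in Steps 2 and 3 are polynomial in $N_t$, $N_x$ and $L$. There are $O(L)$ variables, so these polynomials can be computed in dense form in time $2^{L^{O(1)}}$. Step 4 decides two sentences over $\RR$ with $O(L)$ variables and at most three blocks of quantifiers. For a fixed number of blocks, the cost is polynomial in the bit length, times a power of the number and degree of the polynomials whose exponent is polynomial in the number of variables~\cite[Chapter~14]{BPR}.
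\end{proof}

The bound~\eqref{eq:NN} is too large for direct computation, and we have not implemented the algorithm. Any subset of the equations defines a superset of $\mathcal E$, so a positive answer can be reached much earlier.

\section{Examples}\label{sec:ex}

We write $p_\alpha(x)=e^{-\alpha x}/(1+e^{-\alpha x})$ for real $\alpha\neq0$. This profile is bounded on a strip, and $p=p_\alpha$ satisfies $p'=-\alpha p(1-p)$ and $p''=\alpha^2p(1-p)(1-2p)$.

\begin{example}[Lotka--Volterra competition with one output]
Consider the system
\[
\partial_tu=d_1\partial_x^2u+u(a_1-b_1u-c_1v),\qquad \partial_tv=d_2\partial_x^2v+v(a_2-b_2u-c_2v),
\]
with $y=u$ and eight positive parameters. As in~\cite[Example~4]{Byrne}, the initial data are $u=Ap$ and $v=Bq$, where $A=a_1/b_1$, $B=a_2/b_2$, $p=p_{\alpha_1}$ and $q=p_{\alpha_2}$. There, the symbolic Wronskian test did not finish, and only numerical evidence was obtained. We show that, for fixed $\alpha_1\ne\pm\alpha_2$, all eight parameters are strongly identifiable.

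The functions $p$ and $q$ have different sets of complex poles. So $1,p,p^2,q$ are linearly independent, and so are $1,q,q^2,p$. The profile $y(x,0)$ determines $A$. At $t=0$,
\[
\partial_ty/y=d_1\alpha_1^2(1-p)(1-2p)+a_1(1-p)-c_1Bq .
\]
This determines $d_1$, $a_1$ and $c_1B$, and hence $b_1$. The first PDE now expresses $w=c_1v$ through $y$. At $t=0$,
\[
\partial_tw/w=d_2\alpha_2^2(1-q)(1-2q)+a_2-b_2Ap-c_2Bq .
\]
This determines $d_2$, $a_2$, $b_2$ and $c_2B$. Thus $B$, $c_1$ and $c_2$ are determined as well.

In~\cite{Byrne}, the parameters $c_1,c_2$ are stated to be unidentifiable because of the scaling $v\mapsto v/\lambda$, $c_i\mapsto\lambda c_i$. This scaling preserves the PDEs but not the prescribed amplitude $a_2/b_2$. If the amplitude is $B=a_2/c_2$ instead, then the scaling does apply, and the computation above shows that it is the only ambiguity.
\end{example}

\begin{example}[A bistable front]
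Let $\partial_tu=d\,\partial_x^2u+ru(1-u)(u-a)$ and $y=u$, with $u(x,0)=p=p_\alpha$ for a fixed $\alpha$ and with positive parameters $d,r,a$. Then
\[
Y_1=p(1-p)\bigl((d\alpha^2-ra)+(r-2d\alpha^2)p\bigr).
\]
Two distinct indistinguishable triples share both coefficients in this expression, so they have different values of $d$. Subtracting their PDEs gives $\partial_x^2u=\alpha^2u(1-u)(1-2u)$ for all $t$. Hence $Y_1$ is annihilated by $\Lambda=\partial_x^2-\alpha^2(1-6p+6p^2)$. Since $\Lambda p'=0$ and $\Lambda(pp')=3p'p''\ne0$, we get $r=2d\alpha^2$.

Conversely, if $r=2d\alpha^2$, then $u$ is the travelling front $p(x-ct)$ with $c=r(1-2a)/(2\alpha)$. So $\mathcal E$ consists of the diagonal and the pairs of triples that both satisfy $r=2d\alpha^2$ and have the same speed $c$. All three parameters are identifiable almost everywhere, and none is strongly identifiable.
\end{example}

\end{document}
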